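# Landscape analysis beyond affine target functions: exponentially many critical points of shallow neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we count the functions realized by critical points of the true loss of a network with one input and $N$ hidden ReLU or leaky ReLU neurons. For affine target functions, Cheridito, Jentzen, and Rossmannek showed that this number is at most linear in $N$. We prove that it is at least $2^{N-o(N)}$ for every other twice continuously differentiable target. Under a sign condition near the endpoints, the same bound holds for non-global local minima without dead neurons. For leaky ReLU, this covers every non-affine analytic target. We also classify the realizations of all critical points for ReLU activation and quadratic targets. For a monotone quadratic, exactly $2^N+N-1$ of them come from non-global local minima, so the base 2 in our bound for local minima is optimal.

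## 1. Introduction

Which functions a gradient method can return depends on the critical points of the loss. For linear networks, all local minima are global (see [2]). With a nonlinear activation, a single neuron can have exponentially many local minima in the input dimension if the data are suitably chosen (see [1]). Non-global local minima also occur for Gaussian inputs and suitable teacher networks; see [15, 18]. The spin glass model in [7] suggests that large networks have very many critical points in a thin band above the optimal loss.

For the true loss and arbitrary width, complete descriptions are rare. Constant targets have been treated in [5]. In [6], the critical points have been classified for affine targets on an interval, and [13] adds the cubic activation. The landscape found in [6] is simple. With $N$ ReLU neurons, the critical points realize $\lfloor N/2\rfloor+2$ functions. Only one of these belongs to non-global local minima, and all neurons of such minima are dead. For leaky ReLU with a small parameter, non-global local minima are absent.

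Much less is known for other targets. By [8], non-affine targets give rise to non-global local minima with an affine realization. In [12], a special Lipschitz target has been built whose non-global local minima have uncountably many realizations. The same paper shows that there are finitely many critical realizations for piecewise polynomial targets and one hidden neuron. Recently, a polynomial in three variables has been constructed in [11] for which the local minima form at least $2^{N-1}$ connected components. The components exhibited there realize only $N$ different functions.

In contrast to [11, 12], we do not choose the target. We show that the linear count in [6] extends to no further $C^2$ target at all: as soon as the target is not affine, the saddle points realize at least $2^{N-o(N)}$ functions. The same holds for non-global local minima in which every neuron contributes a kink of its own, for instance if the target is strongly convex, or if it is analytic and the activation is leaky ReLU. These critical points all lie within a factor $1+O(1/N)$ of the optimal loss, in line with the picture in [7].

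We then carry the classification program from affine to quadratic targets. This yields exact counts. For the target $x+\varepsilon x^2$ with any $\varepsilon>0$, the non-global local minima of a ReLU network realize exactly $2^N+N-1$ functions, compared with one function for $\varepsilon=0$. The number of all critical realizations grows like $(1+2\cos\frac{2\pi}7)^N$. By comparison, a quadratic has a unique best approximation by linear splines with free knots (see [3]). The difference arises because each neuron faces either left or right.

Section 2 is devoted to the lower bound, Theorem 2.3. We collect tools in Section 2.4, study nearly optimal splines in Section 2.5, and construct the critical points in Sections 2.6 and 2.7. The classification for quadratic targets is Theorem 3.1 in Section 3.

## 2. Lower bound for non-affine target functions

### 2.1 Notation and description of the problem

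Fix $\gamma\in[0,1)$, where $\gamma=0$ corresponds to ReLU. A network $\phi=(w,b,v,c)\in\mathbb R^{3N+1}$ has the realization
$$f_\phi(x)=c+\sum_{j=1}^N v_j\max\{w_jx+b_j,\gamma(w_jx+b_j)\},\qquad x\in[0,1].$$
Given a target $g\in C^2([0,1])$, its loss is $\mathcal L(\phi)=\|f_\phi-g\|^2$, with the norm of $L^2([0,1])$. As in [6], a critical point is a zero of all right-hand partial derivatives, local minima need not be strict, and a saddle point is a critical point that is not a local extremum. There are no local maxima because $\mathcal L$ is strictly convex in $c$.

A *spline* is a continuous piecewise affine function $f$ on $[0,1]$. We denote its kinks by $q_1<\dots<q_n$ and set $q_0=0$, $q_{n+1}=1$. The *piece* $P_i=[q_i,q_{i+1}]$ has length $h_i$, and $f$ has slope $A_i$ on it. We write $J_i=A_i-A_{i-1}\ne0$ and call $r=f-g$ the *residual*.

### 2.2 Orientations of hidden neurons

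**Definition 2.1.** A network is *regular* if $v_jw_j\neq0$ for all $j$ and the breakpoints $-b_j/w_j$ are distinct points of $(0,1)$. After ordering the neurons by their breakpoints, we call $\omega=(\operatorname{sign}w_i)_i\in\{-1,1\}^N$ its *pattern*.

In the terminology of [6], all neurons of a regular network are non-flat and type-2-active. With $\theta=\frac{1+\gamma}{1-\gamma}$, its realization is
$$f_\phi(x)=c'+\sum_{i=1}^N\frac{J_i}{2}\big(|x-q_i|+\theta\omega_ix\big),\qquad J_i=(1-\gamma)v_i|w_i|.\tag{2.1}$$
Here $(w,q,J,c')$ are smooth local coordinates, in which the loss is $C^2$ and independent of $w$. We therefore work with $(q,J,c')$.

By (2.1), a spline with $n$ kinks is realized by a regular network with pattern $\omega\in\{-1,1\}^n$ if and only if its *defect*
$$\lambda_\omega(f)=A_0+A_n-\theta\sum_{i=1}^n\omega_iJ_i=(1+\theta)A_0+(1-\theta)A_n+2\theta\sum_{\omega_i=-1}J_i\tag{2.2}$$
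vanishes. For ReLU, this constraint is known from the study of minimal representations in [10].

**Lemma 2.2.** *If the residual of a regular critical point is strictly monotone on some piece, then its realization determines its pattern.*

*Proof.* Let $m=\int_0^1xr\,dx$. The derivatives with respect to $c'$, $q_i$, and $J_i$ vanish if and only if, for all $i\in\{1,\dots,N\}$,
$$\int_0^1r\,dx=0,\qquad\int_0^{q_i}r\,dx=0,\qquad\int_0^{q_i}xr\,dx=\frac{1+\theta\omega_i}2\,m.\tag{2.3}$$
If $m=0$, then $r$ is orthogonal to $1$ and $x$ on every piece, which excludes strict monotonicity. So $m\neq0$, and (2.3) determines $\omega$. ∎

### 2.3 The number of critical points of the loss function

**Theorem 2.3.** *Let $\gamma\in[0,1)$ and $\beta\in(0,1)$, and suppose $g\in C^2([0,1])$ is not affine. Then the following hold for all sufficiently large $N$:*

**(I)** *The regular saddle points of $\mathcal L$ have at least $2^{(1-\beta)N}$ different realizations.*

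**(II)** *The regular non-global local minima of $\mathcal L$ have at least $2^{(1-\beta)N}$ different realizations, provided that for some $t\in(0,1)$*

- *(a) $\gamma>0$ and $g''$ has no zero in $(0,t)$, or*
- *(b) $g''$ has one and the same nonzero sign on $(0,t)\cup(1-t,1)$.*

*In both parts, the networks can be chosen with loss at most $(1+O(1/N))\inf\mathcal L$.*

For a non-constant affine target and ReLU, all non-global local minima have the same loss; see [6, Corollary 2.7]. The second part of the next result shows that this, too, is exceptional.

**Corollary 2.4.** *Let $\gamma\in[0,1)$.*

*(i) For $g\in C^2([0,1])$, the number of realizations of critical points is at most $2N+2$ if $g$ is affine, and at least $2^{N-o(N)}$ otherwise.*

*(ii) There is a dense $G_\delta$-set of targets $g\in C^2([0,1])$ with the following property. If $\gamma>0$ or $g''(0)g''(1)>0$, then $\mathcal L$ takes at least $2^{N-o(N)}$ different values at regular non-global local minima.*

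**Remark 2.5.** For leaky ReLU, every non-affine target that is real-analytic on $[0,1]$ satisfies (a). We do not determine whether some endpoint condition is necessary in (II). By Corollary 3.2 below, the base 2 in (II) cannot be increased, and the best possible base in (I) is less than $2.247$.

### 2.4 Ingredients for the proof of the lower bound

The idea is to start from a best spline with $N-1$ or $N-2$ kinks and to orient these kinks almost arbitrarily. The resulting defect is absorbed by the spare neurons, which form a spike of height and width $O(N^{-2})$. The spike changes the loss by $O(N^{-6})$, whereas losing a kink costs an amount of order $N^{-5}$. This separation permits a Lyapunov–Schmidt reduction even if the best spline is neither unique nor non-degenerate.

From now on, $g$ is not affine and $n$ is large. The letter $C$ and the symbols $O$ and $\asymp$ refer to constants that depend neither on $n$ nor on the spline under consideration. Let $\mathcal S_n$ be the set of splines with at most $n$ kinks, and put
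$$E_n=\inf_{f\in\mathcal S_n}\|f-g\|^2,\qquad\chi=|g''|^{2/5},\qquad W=\int_0^1\chi\,dx>0.$$
We use four standard tools.

*Asymptotic error.* By [4],
$$\limsup_{n\to\infty}n^4E_n\le W^5/720.\tag{2.4}$$
Indeed, take the $(n+1)$-quantiles of a positive continuous density $\psi$ as kinks, and set $r(q_i)=-g''(q_i)/(12n^2\psi(q_i)^2)$. Taylor's formula gives $720n^4\|r\|^2\to\int\chi^5\psi^{-4}dx$. Now choose $\psi=(\chi+t)/(W+t)$ and let $t\downarrow0$.

*Best affine fits.* The best affine approximation $\ell$ of $g$ on $I=[x,x+h]$ satisfies
$$(\ell-g)(x)=-\frac{g''(\xi)h^2}{12},\qquad(\ell-g)'(x)=\frac{g''(\xi')h}2,\qquad\int_I(\ell-g)^2\ge\frac{h^5}{720}\min_I|g''|^2\tag{2.5}$$
for some interior points $\xi,\xi'$ of $I$. At the right endpoint, the second formula changes sign. These formulas follow from the mean value theorem. On $[0,1]$, the first two functionals have the Peano kernels $-t(1-t)^2$ and $(1-t)^2(1+2t)$, and the kernel of the second Legendre coefficient is a multiple of $t^2(1-t)^2$.

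*Replacement.* On an interval $I$, we may replace a spline by the interpolant of $g$ with $k$ equal pieces, attached by two sufficiently short segments. This deletes all kinks in $I$, creates at most $k+3$ new ones, and leaves a squared error of at most $C|I|^5k^{-4}$ on $I$.

*Bridging.* Suppose a residual jumps between two values $\alpha\neq\alpha'$ with $|\alpha|\le|\alpha'|$. Bridging the jump by a short segment on the side of $\alpha'$ lowers the mean square there, since
$$\tfrac13(\alpha^2+\alpha\alpha'+\alpha'^2)<\alpha'^2.\tag{2.6}$$

The next lemma is a variant of the fact that best free-knot approximations of continuous functions are continuous (see [9]). It shows in particular that $E_n$ is attained.

**Lemma 2.6.** *Let $(f_\nu)$ be a sequence in $\mathcal S_n$ such that $\|f_\nu-g\|$ converges. There are a subsequence and an $f\in\mathcal S_n$ with $\|f-g\|\le\lim\|f_\nu-g\|$ and the following property. If $f$ has $n$ kinks and $h_i(f_\nu)$ is bounded away from zero, then the affine function on the $i$-th piece of $f_\nu$ converges to that on the $i$-th piece of $f$.*

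*Proof.* Along a subsequence, the number of kinks is constant, the kinks converge, and so do the affine functions on all pieces that do not collapse. The limit is piecewise affine with error at most $\lim\|f_\nu-g\|$. It can jump only where at least two kinks merge. Bridge each jump using (2.6) to obtain $f$.

Each cluster of merging kinks produces at most as many kinks of $f$ as it has members. If $f$ has $n$ kinks, then equality holds for every cluster, so the numbering of the pieces is preserved. ∎

**Lemma 2.7.** *We have $E_{n-1}-E_n\asymp n^{-5}$.*

*Proof.* If a best spline in $\mathcal S_n$ has $n$ kinks, then five of them lie in an interval of length at most $C/n$. Replacement with $k=1$ gives the upper bound. If it has fewer kinks, the upper bound is trivial.

For the lower bound, let $f$ be a best spline in $\mathcal S_{n-1}$. Varying its kinks, its slope changes, and its affine part shows that $f$ is the best affine fit on each piece. Replacing $g$ by $-g$ if necessary, fix a closed interval $I$ on which $g''>0$. By (2.4) and (2.5), $\max_i|P_i\cap I|\to0$. Hence there are two adjacent pieces in $I$, one of which has length $h\ge1/(Cn)$.

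Let $q$ be their common kink and $J$ its slope change. Applying (2.5) on both sides of $q$, we find that both lengths are of order $h$, that $-r(q)\asymp h^2$ and $J\asymp h$, and that $|r'|\le Ch$ on both pieces. Adding $\frac J2(\eta-|x-q|)_+$ to $f$ replaces the kink $q$ by two kinks and changes the squared error by at most
$$J\eta^2\big(r(q)+Ch\eta\big)+J^2\eta^3/6.$$
If $\eta$ is a small fixed multiple of $h$, this is at most $-h^5/C$. ∎

### 2.5 Structure of nearly optimal splines

Let
$$\Sigma_n=\{f\in\mathcal S_n:\|f-g\|^2\le E_n+n^{-11/2}\},\qquad K_\varepsilon=\{x:|g''(x)|\ge\varepsilon\}.$$
By Lemma 2.7, every $f\in\Sigma_n$ has exactly $n$ kinks, and passing from $f$ to a spline with fewer kinks costs at least $n^{-5}/C$.

**Lemma 2.8.** *Fix $\varepsilon>0$. For large $n$, every $f\in\Sigma_n$ has the following properties:*

*(i) The pieces that meet $K_\varepsilon$ have length at most $C/n$.*

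*(ii) These pieces, as well as $P_0$ and $P_n$, have length at least $1/(Cn)$. On them, $|r|\le Cn^{-2}$ and $|r'|\le C/n$.*

*(iii) If $q_i\in K_\varepsilon$, then $|J_i|\asymp1/n$.*

*Proof.* For any interval $I$, replacement with $k=\lceil n|I|\rceil$ and Lemma 2.7 give
$$\int_Ir^2\le E_n-E_{n+k+3}+n^{-11/2}+C|I|^5k^{-4}\le Cn^{-4}(|I|+1/n).\tag{2.7}$$
If $I$ lies in one piece and in $K_{\varepsilon/2}$, comparison with (2.5) yields $|I|\le C/n$. Since $K_{\varepsilon/2}$ contains a fixed neighborhood of $K_\varepsilon$ in $[0,1]$, this proves (i).

On a piece of length at least $1/(Cn)$, the bounds on $r$ and $r'$ follow from (2.7) on subintervals of length $1/(Cn)$, because there $r$ is affine up to $O(n^{-2})$. Moreover, if $t>0$ is a sufficiently small constant, no interval of length $t/n$ contains five kinks. Otherwise, replacement would remove a kink at cost $Ct^5n^{-5}$.

Now suppose that, along a sequence $n\to\infty$, one of the pieces in (ii) has length $o(1/n)$. Along a subsequence, it then lies in a block $[x,x']$ of pieces with $x'-x=o(1/n)$ that, on each side, reaches the boundary or borders on a piece of length at least $1/(Cn)$. If the block reaches the boundary, extend the neighboring piece across it. This removes a kink at cost $o(n^{-5})$, a contradiction.

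Otherwise, the block meets $K_\varepsilon$, both neighbors have length of order $1/n$ by (i) for $\varepsilon/2$, and we may assume $n^2r(x)\to\alpha$ and $n^2r(x')\to\alpha'$. There are two cases.

- If $\alpha=\alpha'$, replace $f$ by its chord over the block and the right neighbor. The chord differs by $o(n^{-2})$ from the affine function of that neighbor. Again a kink is removed at cost $o(n^{-5})$.
- If $\alpha\ne\alpha'$, say $|\alpha|\le|\alpha'|$, replace $f$ by its chord over $[x,x+t/n]$ for a small fixed $t>0$. The number of kinks does not increase, and the squared error changes by at most
$$tn^{-5}\big(\tfrac13(\alpha^2+\alpha\alpha'+\alpha'^2)-\alpha'^2+O(t)+o(1)\big).$$
By (2.6), it drops below $E_n$.

Both cases are impossible, which proves (ii).

The upper bound in (iii) follows from (ii). Replacing $f$ by its chord over $P_{i-1}\cup P_i$ removes $q_i$ at cost at most $C|J_i|n^{-4}$, which gives the lower bound. ∎

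Next, we show that all elements of $\Sigma_n$ have almost the same slope changes. This is a stability version of the equidistribution principle behind [4]. Choose $x_1,\dots,x_n$ with $\int_0^{x_i}\chi=Wi/n$, and set
$$G_n=\{i:x_i\in K_{2\varepsilon}\},\qquad j_i=\frac{W\,g''(x_i)}{n\,\chi(x_i)}\quad\text{for }i\in G_n.$$

**Lemma 2.9.** *We have $n^4E_n\to W^5/720$ and, uniformly in $f\in\Sigma_n$,*
$$\max_{i\in G_n}|q_i-x_i|\to0,\qquad\sum_{i\in G_n}|J_i-j_i|\to0.$$
*In particular, $q_i\in K_\varepsilon$ for all $i\in G_n$ if $n$ is large.*

*Proof.* Let $p_i=h_i\min_{P_i}\chi$, let $\bar p$ be the mean of $p_0,\dots,p_n$, and let $a_i$ be the slope of the best affine fit on $P_i$. Lemma 2.8(i), applied with arbitrarily small thresholds, shows that the oscillation of $\chi$ on the pieces tends to zero uniformly. Hence $\sum p_i\to W$.

For $t\ge0$ we have $t^5\ge1+5(t-1)+4(t-1)^2$. Together with (2.5), this gives
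$$720\|r\|^2\ge(n+1)\bar p^5+4\bar p^3\sum_i(p_i-\bar p)^2+60\sum_ih_i^3(A_i-a_i)^2.$$
The first term on the right is $(W^5+o(1))n^{-4}$. By (2.4), this proves the first claim and shows that the other two terms are $o(n^{-4})$. The Cauchy–Schwarz inequality and Lemma 2.8(ii) now yield
$$\sum_i|p_i-W/n|\to0,\qquad\sum_{P_i\cap K_\varepsilon\neq\emptyset}|A_i-a_i|\to0.\tag{2.8}$$
It follows that $\int_0^{q_i}\chi=Wi/n+o(1)$. For $i\in G_n$, the function $\chi$ is bounded below on a neighborhood of $x_i$ of fixed size, so $q_i-x_i\to0$. For these $i$, (2.5) gives
$$a_i-a_{i-1}=\frac{g''(x_i)}{\chi(x_i)}\cdot\frac{p_{i-1}+p_i}2+o(1/n).$$
The last claim follows from (2.8). ∎

**Lemma 2.10.** *Let $\beta\in(0,1)$. There exist $\varepsilon,\delta>0$ such that, for large $n$, at least $2^{(1-\beta)n}$ patterns $\omega\in\{-1,1\}^n$ have the following property. We have $\omega_i=1$ for $i\notin G_n$, and there are a pattern $\omega'$ and a sign $s$ with*
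$$\delta\le s\lambda_{\omega'}(f)\le s\lambda_\omega(f)-\delta\le C\qquad\text{for all }f\in\Sigma_n.$$

*Proof.* The empirical distribution of the $x_i$ converges weakly to $\chi\,dx/W$. So we can choose $\varepsilon$ such that $\#G_n\ge(1-\beta/2)n$ for large $n$. Note that $|j_i|\asymp1/n$. For patterns equal to 1 outside $G_n$, (2.2) and Lemmas 2.8 and 2.9 show that $\lambda_\omega(f)$ is uniformly within $o(1)$ of the bounded quantity
$$\lambda^0_\omega=(1+\theta)g'(0)+(1-\theta)g'(1)+2\theta\sum_{\omega_i=-1}j_i.$$

Fix $B\subseteq G_n$ with $\lfloor\beta n/2\rfloor$ elements and prescribe the pattern on $G_n\setminus B$ arbitrarily. There are at least $2^{(1-\beta)n}$ ways to do this. As the entries in $B$ are switched one at a time, $\lambda^0_\omega$ can be made to cross an interval of length $2\theta\sum_B|j_i|\ge12\delta$ in steps of size $O(1/n)$, where $\delta>0$ is a constant. This interval has a subinterval of length $4\delta$ that avoids $(-2\delta,2\delta)$. Choose $\omega$ and $\omega'$ with values near its two ends. ∎

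### 2.6 Splines with a spike

Fix $\varepsilon$ as in Lemma 2.10 and an index $k\in G_n$. Let $f\in\Sigma_n$, and let $\Lambda\in\mathbb R$ satisfy $|\Lambda|\asymp1$. We modify $f$ near a point $p\in\{0,1,q_k\}$.

- A *boundary spike* at $p=0$ is $f^\eta=f+\Lambda(\eta-x)_+$ with $0<\eta<q_1$. At $p=1$, it is $f^\eta=f+\Lambda(x-\eta)_+$ with $q_n<\eta<1$.
- An *interior spike* at $p=q_k$ depends on $q_{k-1}<\eta_1<\eta_2<\eta_3<q_{k+1}$. Let $\ell_-$ and $\ell_+$ be the affine functions of $f$ on $P_{k-1}$ and $P_k$. The spline $f^\eta$ equals $f$ outside $[q_{k-1},q_{k+1}]$, equals $\ell_-$ on $[q_{k-1},\eta_1]$, and equals $\ell_+$ on $[\eta_3,q_{k+1}]$. Its only kink in $(\eta_1,\eta_3)$ is $\eta_2$, with slope change $-\Lambda$.

**Lemma 2.11.** *Let $n$ be large, put $\rho=r(p)$, and suppose $\rho\Lambda<0$. Then $\eta\mapsto\|f^\eta-g\|^2$ has a critical point $\eta^*$ that is a $C^1$ function of $\Lambda$ and of the affine functions of $f$ adjacent to $p$, and the following hold:*

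*(i) With $\Gamma=4/3$ for a boundary spike and $\Gamma=16/3$ for an interior spike,*
$$\|f^{\eta^*}-g\|^2-\|f-g\|^2=-\big(\Gamma+O(1/n)\big)\,|\rho|^3/|\Lambda|.$$

*(ii) The spline $f^{\eta^*}$ has $n+1$ or $n+2$ kinks, respectively, and its residual is strictly monotone on some piece.*

*(iii) The second derivative at $\eta^*$ is positive for a boundary spike and has a negative eigenvalue for an interior spike.*

*Proof.* Let $\kappa=-\rho/\Lambda\in(0,Cn^{-2}]$. Substitute $x=p+\kappa y$ and divide all residuals by $\kappa\Lambda$. This divides squared errors by $|\rho|^3/|\Lambda|$. The residuals of the affine functions adjacent to $p$ become
$$-1+s_\pm y+e(y),\qquad s_\pm=r'(p\pm)/\Lambda=O(1/n),$$
where $e(0)=e'(0)=0$ and $|e''|\le C\kappa=O(n^{-2})$. By Lemma 2.8(ii), bounded values of $y$ do not reach the neighboring kinks.

For a boundary spike of rescaled length $u$, the rescaled change of the squared error is $u^3/3-u^2$, up to $O(1/n)$ in $C^2$. This polynomial has a non-degenerate minimum at $u=2$ with value $-4/3$. The rescaled residual has slope $\mp1+O(1/n)$ on the spike. All claims follow from the implicit function theorem.

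For an interior spike, let $y_1<y_2<y_3$ be the rescaled kinks, and set
$$u=y_2-y_1,\qquad u'=y_3-y_2,\qquad H=\frac{uu'}{u+u'},\qquad z=y_1+\frac{s_+}{s_+-s_-}(u+u').$$
By Lemma 2.8(iii), $|s_+-s_-|\asymp1/n$. So the $y_i$ are linear functions of $(u,u',z)$ with bounded coefficients. On $[y_1,y_3]$, the rescaled residual is $-1+B+L+e$. Here $B$ is the hat function with height $H$ at $y_2$, and $L$ is affine with $L(y_1)=s_-y_1$ and $L(y_3)=s_+y_3$.

The partial derivatives of $f^\eta$ with respect to $\eta$ vanish outside $[\eta_1,\eta_3]$. They are affine with a common slope on $(\eta_1,\eta_2)$ and $(\eta_2,\eta_3)$, because the slope change at $\eta_2$ is fixed. Hence $\eta$ is critical if the following three quantities vanish:

- the mean of the residual on $[y_1,y_2]$;
- the difference of its means on $[y_2,y_3]$ and $[y_1,y_2]$, which is $\frac12(s_+y_3-s_-y_1)+O(n^{-2})$;
- its integral against $y-y_2$ over $[y_1,y_3]$.

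After dividing the second quantity by $(s_+-s_-)/2$, we obtain the system
$$H-2=O(1/n),\qquad z=O(1/n),\qquad(u'^2-u^2)(H-3)=O(1/n).$$
The right-hand sides are $O(1/n)$ in $C^1$ near $(u,u',z)=(4,4,0)$. This point is a zero of the left-hand sides with invertible Jacobian. Thus the system has a unique solution in a small fixed ball around it. The solution lies within $O(1/n)$ of the center and is $C^1$ in the data.

The rescaled residual has slopes $\pm\frac12+O(1/n)$ on the two short pieces and $O(1/n)$ next to them, which gives (ii). The rescaled change of the squared error is $(u+u')(H^2/3-H)$, up to $O(1/n)$ in $C^2$. Along $(u,u')=(4+t,4-t)$, this expression equals $-16/3-t^2/3+O(t^4)$, which gives (i) and (iii). ∎

### 2.7 Completion of the proof of Theorem 2.3

*Proof of Theorem 2.3.* For (I), we take $n=N-2$ and an interior spike. For (II), we take $n=N-1$ and a boundary spike. Let $f^*$ be a best spline in $\mathcal S_n$, and fix a pattern $\omega$ from Lemma 2.10.

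*Step 1: choice of the spike.* Given a sign $\omega_*$, we extend $\omega$ to a pattern $\tilde\omega\in\{-1,1\}^N$. The kink of a boundary spike receives the orientation $\omega_*$, and the kinks of an interior spike receive $(\omega_*,-\omega_*,\omega_*)$. By (2.2),
$$\lambda_{\tilde\omega}(f^\eta)=\lambda_\omega(f)+\begin{cases}-(1+\theta\omega_*)\Lambda&\text{if }p=0,\\(1-\theta\omega_*)\Lambda&\text{if }p=1,\\\theta(\omega_k-\omega_*)J_k-2\theta\omega_*\Lambda&\text{if }p=q_k.\end{cases}$$
We consider two options for $(p,\omega_*)$:

- in (I), the options $(q_k,1)$ and $(q_k,-1)$;
- in (II)(a), where $\theta>1$, the options $(0,1)$ and $(0,-1)$;
- in (II)(b), the options $(0,1)$ and $(1,-1)$.

For each option, let $\Lambda(f)$ be the value that makes the defect vanish. Then $|\Lambda(f)|\asymp1$ on $\Sigma_n$, and the two options give opposite signs of $\Lambda(f)$.

The spline $f^*$ is the best affine fit on each piece. By Lemma 2.8(i) and the hypotheses, $g''$ has a fixed nonzero sign in the interior of the pieces adjacent to $p$. So (2.5) shows that $(f^*-g)(p)$ is nonzero, with the same sign for both options. We choose the option for which $\rho\Lambda<0$ at $f^*$.

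*Step 2: minimization.* For $f\in\Sigma_n$, let $\Psi(f)$ be the difference in Lemma 2.11(i) with $\Lambda=\Lambda(f)$ if $\rho\Lambda<0$, and let $\Psi(f)=0$ otherwise. Then $-Cn^{-6}\le\Psi\le0$. By (2.2) and Lemma 2.11, $\Psi$ is a continuous function of the affine functions of $f$ on $P_0$, $P_n$, and the pieces adjacent to the kinks $q_i$ with $i\in G_n$. These pieces have length at least $1/(Cn)$ throughout $\Sigma_n$. Lemma 2.6, applied to a minimizing sequence, therefore shows that
$$\mathcal F(f)=\|f-g\|^2+\Psi(f)$$
has a minimizer $f$ on $\Sigma_n$. Since $\mathcal F(f)\le\mathcal F(f^*)<E_n$, we have $\rho\Lambda<0$ at $f$ and $\|f-g\|^2<E_n+Cn^{-6}$. Consequently, all splines with $n$ kinks whose parameters are close to those of $f$ belong to $\Sigma_n$.

*Step 3: the network.* Parametrize these splines by the vector $\zeta\in\mathbb R^{2n+2}$ consisting of the kinks, the slope changes, and the first affine function. With $\Lambda=\Lambda(f_\zeta)$, the spline $f_\zeta^\eta$ is realized by a regular network with pattern $\tilde\omega$.

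The map from $(\zeta,\eta)$ to the coordinates $(q,J,c')$ of this network is a local diffeomorphism. Indeed, its inverse reads off $\eta$ and removes the spike by extending the adjacent pieces, which is a smooth operation because $J_k\neq0$. The vanishing of the defect forces the slope parameter of the removed spike to equal $\Lambda(f_\zeta)$.

In these coordinates, $\partial_\eta\mathcal L$ vanishes along the graph of $\eta^*$, and $\mathcal L(\zeta,\eta^*(\zeta))=\mathcal F(f_\zeta)$. So the minimizer $f$ yields a regular critical point. For an interior spike, it is a saddle point by Lemma 2.11(iii). For a boundary spike, the same item gives $\mathcal L(\zeta,\eta)\ge\mathcal F(f_\zeta)\ge\mathcal F(f)$ nearby, so it is a local minimum.

This local minimum is not global. Keep $f$, $p$, and $\omega_*$, but use the pattern $\omega'$ from Lemma 2.10. Then $\Lambda$ keeps its sign and shrinks by a factor of at most $1-1/C$. By Lemma 2.11(i), the resulting network has strictly smaller loss.

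*Step 4: counting.* By Lemmas 2.2 and 2.11(ii), the realization of our critical point determines $\tilde\omega$. Each $\tilde\omega$ arises from at most two patterns $\omega$. We obtain at least $2^{(1-\beta)n-1}$ realizations, which suffices because $\beta$ was arbitrary. Their loss is below $E_n$, and $E_n\le(1+C/N)E_N\le(1+C/N)\inf\mathcal L$ by Lemmas 2.7 and 2.9. ∎

*Proof of Corollary 2.4.* For a constant target, the residual of a critical point is orthogonal to $1$ and $f_\phi$, so it vanishes. For other affine targets, the bound in (i) is contained in [6, Theorem 2.4 and Lemmas 3.2 and 3.3], where the two lemmas hold for every $\gamma\in(0,1)$. The rest of (i) is Theorem 2.3(I).

For (ii), we use a category argument in the spirit of [16]. Let $B,B'\subseteq\mathbb R^{3N+1}$ be closed balls with rational centers and radii whose sets of realizations have $L^2$-distance $d>0$. The set of targets with $\min_B\mathcal L=\min_{B'}\mathcal L$ is closed in $C^2$. Let $g$ belong to it, let $f$ be the realization of a minimizer on $B$, and pick $\psi\in C^2$ with $\|\psi-(f-g)\|<d/2$. For $t\in(0,1)$ and every realization $\tilde f$ from $B'$,
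$$\begin{aligned}\|\tilde f-g-t\psi\|^2-\|f-g-t\psi\|^2={}&(1-t)\big(\|\tilde f-g\|^2-\|f-g\|^2\big)\\&+t\|f-\tilde f\|^2+2t\langle f-\tilde f,\psi-(f-g)\rangle>0.\end{aligned}$$
So the set is nowhere dense. Outside the union of these countably many sets, local minima with different realizations have different losses at every width. It remains to intersect with $\{g''(0)\ne0\}$ and apply Theorem 2.3(II). ∎

## 3. Classification for quadratic target functions

In this section, $\gamma=0$. After an affine change of $(v,c)$, every polynomial target of degree two takes the form
$$g(x)=\Big(x-\frac{1+\mu}2\Big)^2,\qquad\mu\in\mathbb R.$$
The reflection $x\mapsto1-x$ replaces $\mu$ by $-\mu$, and $g$ is monotone on $[0,1]$ if and only if $|\mu|\ge1$.

### 3.1 Classification in terms of walks

Consider the undirected graph with vertices $\mathsf L,\mathsf R,\mathsf S$ and the following four edges, whose weights depend on $\tau\in(0,1]$.

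| edge | $\mathsf{LL}$ | $\mathsf{RR}$ | $\mathsf{LR}$ | $\mathsf{LS}$ |
|---|---|---|---|---|
| weight | $\sqrt{1+\tau^2}$ | $\sqrt{1-\tau^2}$ | $1$ | $\tau$ |
| number of traversals | $n_1$ | $n_2$ | $n_3$ | $n_4$ |

A *walk of order* $n\ge0$ is a sequence $V=(V_0,\dots,V_{n+1})$ of successively adjacent vertices with $V_0=\mathsf L\neq V_{n+1}$. We associate with it the function $F=U/D$, where
$$\begin{aligned}U(\tau)&=n_1\sqrt{1+\tau^2}-n_2\sqrt{1-\tau^2}+\frac{n_3\tau^2}3+\frac{n_4}{3\tau},\\D(\tau)&=n_1\sqrt{1+\tau^2}+n_2\sqrt{1-\tau^2}+n_3+n_4\tau.\end{aligned}$$
We call $(V,\tau)$ *admissible* if $F(\tau)=\mu$, subject to two restrictions: $\tau=1$ requires $n_2=n_4=0$, and $3\tau^2=1$ requires $n_4\le1$.

Given an admissible pair, put $h=1/D(\tau)$ and $m=\tau^2h^4/36$. Divide $[0,1]$ into pieces $P_0,\dots,P_n$, where $h_i$ is $h$ times the weight of the edge $V_iV_{i+1}$, and let $\bar x_i$ be the midpoint of $P_i$. Set $\omega_i=-1$ if $V_i=\mathsf L$ and $\omega_i=1$ otherwise, and write
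$$\sigma_i=\tfrac12(\omega_{i+1}-\omega_i),\qquad\bar\omega_i=\tfrac12(\omega_{i+1}+\omega_i).$$
We define $f_{V,\tau}=g+r$ by
$$r(x)=\frac{h_i^2}{12}-(x-\bar x_i)^2+\frac{12\sigma_im}{h_i^3}(x-\bar x_i),\qquad x\in P_i.\tag{3.1}$$
The same formula with $m=0$ and $h_i=1/(n+1)$ defines the classical equidistant spline $f_n^{\rm eq}$. Equidistant stationary splines for quadratics also appear in [17] and [11, Section 4.2].

**Theorem 3.1.** *Let $N\in\mathbb N$ and $\mu\in\mathbb R$. Then the following hold:*

**(I)** *The realizations of the critical points of $\mathcal L$ are exactly the following pairwise different functions, and every local minimum realizes one of them:*

- *(a) $f_0^{\rm eq},\dots,f_{N-1}^{\rm eq}$, and also $f_N^{\rm eq}$ if $(N+1)\mu\in\{-N,-N+2,\dots,N\}$;*
- *(b) $f_{V,\tau}$ for the admissible pairs of order at most $N$;*
- *(c) the reflections of the functions that (b) gives for $-\mu$.*

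**(II)** *Every function in (a) is realized by a local minimum. A function in (b) or (c) is realized by a local minimum if and only if its pair satisfies one of the following conditions:*

- *(i) $n_4=0$ and $\tau<1$;*
- *(ii) $n_4=1$ and $F'(\tau)<0$;*
- *(iii) $n_4=2$, $F'(\tau)<0$, and $3\tau^2>1$;*
- *(iv) $\tau=1$ and $n_3=1$.*

**Corollary 3.2.** *Define $X_0=X_1=1$, $X_2=3$, and $X_{k+3}=2X_{k+2}+X_{k+1}-X_k$.*

*(i) If $|\mu|\ge1$, the non-global local minima have exactly $2^N+N-1$ realizations.*

*(ii) If $|\mu|>1$, the critical points have exactly $X_{N+2}-2^{N+1}+N\asymp(1+2\cos\frac{2\pi}7)^N$ realizations.*

The target $x+\varepsilon x^2$ corresponds to $\mu=-1-1/\varepsilon$, so both parts apply whenever $0<|\varepsilon|<1/2$. The alternating walks $\mathsf{LSLS}\cdots\mathsf{LS}$ have equidistant kinks and are the counterparts of the saddle points in [6].

### 3.2 Critical points of the loss function

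We first reduce the problem to regular networks, following the use of the two moment conditions in [6]. A constant counts as a regular network with no neurons.

**Lemma 3.3.** *Let $\phi$ be a critical point or a local minimum, and let $m=\int_0^1xr\,dx$. If $m=0$, then $f_\phi$ is listed in Theorem 3.1(I)(a). If $m\neq0$, then $f_\phi$ is realized by a regular critical point with $n\le N$ neurons, which is a local minimum if $\phi$ is.*

*Conversely, every function in (a) is realized by a critical point that is a local minimum. Every regular critical point or local minimum with $n\le N$ neurons extends to one with $N$ neurons and the same realization.*

*Proof.* The loss is differentiable in $c$ and in the parameters of every neuron with $w_j\ne0$. So $\int_0^1r=0$, and every neuron with $v_jw_j\ne0$ satisfies $\int_{I_j}r=\int_{I_j}xr=0$, where $I_j=\{x\in[0,1]:w_jx+b_j\ge0\}$.

If $m=0$, then $f_\phi$ is the best affine fit on each piece. Its residual equals $-h_i^2/6$ at both ends of $P_i$, so $f_\phi=f_n^{\rm eq}$ for some $n\le N$. If $n=N$, the network is regular, and the vanishing of (2.2) reads $(N+1)\mu=-\sum\omega_i$.

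If $m\ne0$, no neuron with $v_jw_j\neq0$ has $I_j=[0,1]$. At a breakpoint $t\in(0,1)$ of such a neuron, $\int_0^txr$ equals $0$ if $w_j<0$ and $m$ if $w_j>0$. So these neurons have the same orientation whenever they share a breakpoint. Merge them, and absorb all constant contributions into $c$. This gives a regular network satisfying (2.3), and each of its small perturbations can be realized by a small perturbation of $\phi$.

For the converse, we pad with neurons satisfying $w_jx+b_j<0$ on $[0,1]$. To realize $f_n^{\rm eq}$, we use $n$ neurons at its kinks and, if $n<N$, one neuron with $w_j=b_j=1$. All nearby networks realize elements of $\mathcal S_n$. The spline $f_n^{\rm eq}$ is optimal in $\mathcal S_n$ because every spline satisfies $\|r\|^2\ge\sum h_i^5/180$. ∎

*Proof of Theorem 3.1(I).* Consider a regular network with $n$ neurons and $m\ne0$. The reflection changes the sign of $m$, so we may assume $M=36m>0$. Extend the pattern by $\omega_0=-1$ and $\omega_{n+1}=1$. Then (2.3) says that $\int_{P_i}r=0$ and $\int_{P_i}xr=\sigma_im$, which is equivalent to (3.1). It remains to decide when (3.1) defines a continuous function with $n$ kinks and defect zero.

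With $z_i=\sigma_iM/h_i^4$, formula (3.1) gives
$$\begin{aligned}r(q_i+)&=-\tfrac16h_i^2(1+z_i),&r'(q_i+)&=h_i(1+z_i/3),\\r(q_{i+1}-)&=-\tfrac16h_i^2(1-z_i),&r'(q_{i+1}-)&=-h_i(1-z_i/3).\end{aligned}\tag{3.2}$$

*Continuity.* Suppose $r$ is continuous, and let $Y_l=-6r(q_l)$. By (3.2), for both $l=i$ and $l=i+1$,
$$Y_l^2+2\omega_lM=h_i^4+2\bar\omega_iM+\sigma_i^2M^2/h_i^4.\tag{3.3}$$
So this quantity is independent of $l$. It is at least $2M$, because some $\sigma_i$ is nonzero. Hence there are unique $h>0$ and $\tau\in(0,1]$ such that it equals $(1+\tau^4)h^4$ and $M=\tau^2h^4$.

If $\omega_l=-1$, then $Y_l>0$ by (3.2), so $Y_l=(1+\tau^2)h^2$, and we set $V_l=\mathsf L$. If $\omega_l=1$, then $Y_l=\pm(1-\tau^2)h^2$, and we set $V_l=\mathsf R$ if $Y_l\ge0$ and $V_l=\mathsf S$ otherwise. By (3.2), we have $2h_i^2=Y_i+Y_{i+1}$, and $Y_i=Y_{i+1}$ if $\sigma_i=0$. Thus only the four listed edges occur, the lengths are as prescribed, and $\tau=1$ forces $n_2=n_4=0$. Conversely, (3.2) shows that these lengths make $r$ continuous. The condition $\sum h_i=1$ means $h=1/D(\tau)$.

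*Kinks.* By (3.2), $J_l>0$ if $V_l\neq\mathsf S$, while
$$J_l=2\tau h\Big(1-\frac1{3\tau^2}\Big)\qquad\text{if }V_l=\mathsf S.\tag{3.4}$$
There are $\lfloor n_4/2\rfloor$ indices $l\in\{1,\dots,n\}$ with $V_l=\mathsf S$. This accounts for the restriction at $3\tau^2=1$.

*Defect.* Summation by parts gives $\lambda_\omega=2\sum\sigma_iA_i$ and $\sum\sigma_ig'(\bar x_i)=-\mu-\sum\bar\omega_ih_i$. Since $A_i=g'(\bar x_i)+12\sigma_im/h_i^3$, the defect vanishes if and only if
$$\mu+\sum_i\bar\omega_ih_i=12m\sum_i\sigma_i^2h_i^{-3}.\tag{3.5}$$
This is the equation $\mu=hU(\tau)=F(\tau)$.

Finally, the realization determines $m$, then $\omega$ by (2.3), and then $(V,\tau)$. Together with Lemma 3.3, this proves (I). ∎

### 3.3 Local minima of the loss function

We write $\operatorname{ind}$ for the number of negative eigenvalues. Imposing one nonzero linear constraint on a quadratic form by means of a multiplier raises the index of the restricted form by one and preserves its nullity. We also use the functions
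$$\varphi_i(t,m)=\frac{t^5}{180}+2m\bar\omega_it-\frac{12m^2\sigma_i^2}{t^3}.$$
The right-hand side of (3.3) is $36\,\partial_t\varphi_i(h_i,m)$.

**Lemma 3.4.** *Let $(V,\tau)$ be admissible with $\tau<1$. In the coordinates $(q,J,c')$, the Hessian at the corresponding regular critical point is singular if and only if $F'(\tau)=0$, and its index is*
$$n_4-\mathbb 1_{\{F'(\tau)\le0\}}-\lfloor n_4/2\rfloor\,\mathbb 1_{\{3\tau^2>1\}}.$$

*Proof.* By (2.1), the first variations of the realization are exactly the functions $u$ that are affine on each piece, possibly discontinuous, and whose slopes satisfy $\sum\sigma_iu_i'=0$. The jump of $u$ at $q_i$ is $[u]_i=-J_i\dot q_i$. Differentiating once more and using (2.3), we find that half the Hessian is
$$Q(u)=\|u\|^2+\sum_{i=1}^nd_i[u]_i^2,\qquad d_i=r(q_i)/J_i\neq0.$$
We have $r(q_i)>0$ exactly if $V_i=\mathsf S$. By (3.4), the number of positive $d_i$ is therefore $n_+=\lfloor n_4/2\rfloor\mathbb 1_{\{3\tau^2>1\}}$.

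Now drop the constraint on $u$ and consider the form
$$\|u\|^2+\sum_{i=1}^n\big(2y_i[u]_i-y_i^2/d_i\big)+2k\sum_{i=0}^n\sigma_iu_i'$$
in $(u,y,k)$. Completing the squares in $y$ shows that its index is $\operatorname{ind}Q+n_++1$. Completing the squares in $u$ instead leaves a positive definite part and, with $y_0=y_{n+1}=0$,
$$T=-\sum_{i=1}^n\frac{y_i^2}{d_i}-\sum_{i=0}^n\Big[\frac{(y_i-y_{i+1})^2}{h_i}+\frac{12}{h_i^3}\Big(k\sigma_i-\frac{h_i}2(y_i+y_{i+1})\Big)^2\Big].$$
Substitute $y_i=r(q_i)p_i$ and $\xi_i=p_{i+1}-p_i$. Using $J_i=r'(q_i+)-r'(q_i-)$, the formulas (3.2), and $\sum\sigma_i(p_i+p_{i+1})=-\sum\bar\omega_i\xi_i$, we get
$$T=\sum_{i=0}^n\Big[\frac{h_i^3}{18}(1-z_i^2)\xi_i^2+2(\bar\omega_i+\sigma_iz_i)\xi_ik-\frac{12\sigma_i^2}{h_i^3}k^2\Big],\qquad\sum_i\xi_i=0.$$
This is half the Hessian of $\sum\varphi_i(h_i,m)$ on $\{\sum h_i=1\}$. Hence the Hessian of $\sum(\varphi_i(h_i,m)-\nu h_i)$ in the variables $(h_0,\dots,h_n,m,\nu)$ has index $\operatorname{ind}Q+n_++2$ and the same nullity as $Q$.

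Its block in $(h_0,\dots,h_n)$ is diagonal and invertible. It has $n_4$ negative entries, since $|z_i|$ equals $\tau^{-2}$ on the edge $\mathsf{LS}$ and $0$ or $\tau^2$ otherwise. The Schur complement is the Hessian of the function $Z(m,\nu)$ obtained by inserting the solutions $h_i$ of $\partial_t\varphi_i=\nu$. Thus
$$\operatorname{ind}Q=n_4+\operatorname{ind}\nabla^2Z-n_+-2,$$
and $Q$ is singular exactly if $\nabla^2Z$ is.

For $36(m,\nu)=h^4(\tau^2,1+\tau^4)$, the solutions $h_i$ are $h$ times the edge weights. This gives
$$\nabla Z=-(2hU,\,hD),\qquad Z=-\sum_i\Big(\frac{h_i^5}{45}+\frac{48m^2\sigma_i^2}{h_i^3}\Big)<0.$$
Since $Z$ is homogeneous of degree $5/4$, its Hessian is negative in the radial direction. The Jacobian determinants of $\nabla Z$ and of $36(m,\nu)$ with respect to $(h,\tau)$ are $-2hD^2F'$ and $8h^7\tau(\tau^4-1)<0$, respectively. So $\det\nabla^2Z$ has the sign of $F'$, and $\operatorname{ind}\nabla^2Z=2-\mathbb 1_{\{F'\le0\}}$. ∎

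For the degenerate cases, we relax the continuity requirement. Given a pattern and lengths $h_i$, the least squared error of a possibly discontinuous piecewise affine function with $\sum\sigma_iA_i=0$ is
$$\tilde E=\sum_i\frac{h_i^5}{180}+\frac{(\mu+\sum_i\bar\omega_ih_i)^2}{12\sum_i\sigma_i^2h_i^{-3}}=\max_m\Big(2m\mu+\sum_i\varphi_i(h_i,m)\Big).\tag{3.6}$$
The minimum is attained by (3.1), with $m$ given by (3.5). This value of $m$ is also the maximizer in (3.6).

*Proof of Theorem 3.1(II).* By Lemma 3.3, we only need to decide when the regular critical point belonging to $(V,\tau)$ is a local minimum. If $\tau<1$ and $F'(\tau)\neq0$, Lemma 3.4 gives exactly the conditions (i)–(iii). Note that $n_4=0$ forces $F'(\tau)>0$, because an index is nonnegative.

Next, suppose $\tau<1$ and $F'(\tau)=0$, so that $n_4\ge1$. Since $U+D>0$, we have $\mu>-1$. Inspecting the terms of
$$U-\mu D=n_1(1-\mu)\sqrt{1+\tau^2}-n_2(1+\mu)\sqrt{1-\tau^2}+n_3\Big(\frac{\tau^2}3-\mu\Big)+n_4\Big(\frac1{3\tau}-\mu\tau\Big)\tag{3.7}$$
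shows that it is strictly convex in $\tau$ if $|\mu|\le1$, and strictly convex in $\tau^2$ if $\mu\ge1$. So $\tau$ is its only zero and $F\ge\mu$ on $(0,1]$. Nearby critical points, also for nearby values of $\mu$, have the same walk, because the signs of $m$ and of the $r(q_l)$ persist. Hence our critical point is isolated and disappears when $\mu$ is decreased. If it were a local minimum, it would be strict and would survive small changes of $\mu$. So it is not a local minimum.

Finally, suppose $\tau=1$. Then $n_3$ is odd, and $\partial_t^2\varphi_i$ vanishes on the edge $\mathsf{LR}$ and is positive on the edge $\mathsf{LL}$. If $n_3=1$, keep $m$ fixed. By (3.3), $\sum\varphi_i(h_i,m)$ is critical on $\{\sum h_i=1\}$, and its Hessian there is positive definite. By (3.6), the network is a local minimum.

If $n_3\ge3$, there is a kink labeled $\mathsf R$. Change the lengths of the two pieces next to it from $h$ to $h+t$, and that of the last piece from $h$ to $h-2t$. The solution $m$ of (3.5) changes by $O(t^2)$. Hence $\tilde E$ changes by $-\partial_t^3\varphi_n(h,m)\,t^3+O(t^4)$, where $\partial_t^3\varphi_n>0$.

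By (3.2), the relaxed minimizer is continuous at the kinks labeled $\mathsf R$. Its other jumps are $O(t^2)$, since $h_i^2+M/h_i^2$ is stationary at $h_i=h$. We remove them by adding a piecewise constant function of size $O(t^2)$. This function is orthogonal to the residual and does not affect the defect, so it costs only $O(t^4)$. The loss therefore decreases for small $t>0$. ∎

### 3.4 Counting for monotone quadratic target functions

*Proof of Corollary 3.2.* By reflection, assume $\mu\ge1$. There are $N$ functions of type (a). There are none of type (c), because $F>-1$. From
$$D-U=2n_2\sqrt{1-\tau^2}+n_3\Big(1-\frac{\tau^2}3\Big)+n_4\Big(\tau-\frac1{3\tau}\Big),\tag{3.8}$$
we see that $F(\tau)=\mu$ requires $n_4\ge1$ and $3\tau^2\le1$, with strict inequality if $\mu>1$. If $n_4\ge1$, then (3.7) is strictly convex in $\tau^2$, tends to infinity as $\tau\downarrow0$, and is negative at $\tau=1$. So it has exactly one zero, and $F'<0$ there.

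For (ii), it remains to count the walks that visit $\mathsf S$. The adjacency matrix of the graph has characteristic polynomial $t^3-2t^2-t+1$, with Perron root $1+2\cos\frac{2\pi}7$. Hence $X_k$ counts the $k$-step paths from $\mathsf L$ to $\mathsf L$. As every vertex is adjacent to $\mathsf L$, there are $X_{n+2}-X_{n+1}$ walks of order $n$, and $2^n$ of them avoid $\mathsf S$. Summing over $0\le n\le N$ proves (ii).

By Theorem 3.1(II), the local minima of type (b) are those with $n_4=1$. Their walks end in $\mathsf{LS}$, and $V_1,\dots,V_{n-1}\in\{\mathsf L,\mathsf R\}$ are arbitrary. This gives $1+\sum_{n=1}^N2^{n-1}=2^N$ functions, so local minima have $2^N+N$ realizations in total. By [14, Theorem 1.1], the loss of a shallow ReLU network with one input attains its infimum for every Lipschitz target. It remains to show that exactly one of our $2^N+N$ functions has the least loss.

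For the pattern $(-1,\dots,-1)$ of length $N$, formula (3.6) becomes
$$\tilde E^\circ=\sum_{i=0}^N\frac{h_i^5}{180}+\frac{(\mu-1+h_N)^2h_N^3}{12},$$
which is strictly convex on the closed simplex. By (3.3), the lengths belonging to the walk $\mathsf{L\cdots LS}$ of order $N$ form a critical point of $\tilde E^\circ$, hence its unique minimizer. The loss of the corresponding function is $\min\tilde E^\circ$.

The loss of $f_n^{\rm eq}$ with $n<N$ is a boundary value of $\tilde E^\circ$, so it is strictly larger. For any other walk with $n_4=1$, (3.8) gives
$$0<\mu-1+h_n=h(U-D+\tau)\le\frac h{3\tau}=\frac{12m}{h_n^3}.$$
Its loss $\sum_i(h_i^5/180+12m^2\sigma_i^2h_i^{-3})$ is therefore at least $\tilde E^\circ(0,\dots,0,h_0,\dots,h_n)$. If the walk visits $\mathsf R$, this inequality is strict. If it does not, then $n<N$ and the point lies on the boundary. In both cases, the loss exceeds $\min\tilde E^\circ$, which proves (i). ∎
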